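\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{setting}{Setting}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\Cv}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\pieces}{pieces}
\DeclareMathOperator{\samples}{samples}
\DeclareMathOperator{\bits}{bits}

\title{A Square-Root Law for Structure-Preserving Reconstruction of Convex Lipschitz Functionals on Hilbert Spaces}
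\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be a compact convex subset of a Hilbert space, with covering numbers $N_\delta(C)$. Kratsios recently showed that a convex $L$-Lipschitz functional on $C$ can be recovered to uniform accuracy $\eps$ by a max-affine formula which is again convex and $L$-Lipschitz. That formula uses $N_{\eps/(4L)}(C)$ samples, and its number of affine pieces is exponential in the linear dimension of $C$ at scale $\eps/L$.

We determine the optimal size of such a reconstruction. With suitable slopes, the same formula needs only $\sqrt{N_{c\eps/L}(C)}$ pieces, and equally few samples if these are taken adaptively. Conversely, in the worst case every max-affine approximation needs $\sqrt{N_{\eps/(cL)}(C)}$ pieces, and every deterministic algorithm needs that many samples. The same two bounds hold for the metric entropy of the class. The constant $c>0$ is absolute, and the bounds hold for every $C$ and every $\eps>0$.
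\end{abstract}

\section{Introduction}\label{s:intro}

Utilities, option prices and risk measures are concave or convex for structural reasons, and one would like a model fitted to finitely many of their values to have the same shape. Kratsios~\cite[Theorems~3.1 and~5.1]{Kratsios} showed that this is possible on any compact convex subset $C$ of a separable Hilbert space. If $\rho:C\to\R$ is convex and $L$-Lipschitz, then
\begin{equation}\label{eq:formula}
 f(x)=\max_{1\le m\le M}\Big\{\langle p_m,x\rangle+\min_{1\le n\le N}\big(\rho(\xi_n)-\langle p_m,\xi_n\rangle\big)\Big\}
\end{equation}
is uniformly $\eps$-close to $\rho$ when the $\xi_n$ form a net of $C$ and the $p_m$ form a net of a suitable $d$-dimensional ball of radius $L$. With $D$ the diameter of $C$, the sizes obtained there are
\begin{equation}\label{eq:old}
 N=N_{\eps/(4L)}(C),\qquad d\le N_{\eps/(16L)}(C),\qquad M\le(1+16LD/\eps)^d .
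\end{equation}
Keeping one supporting hyperplane per sample easily gives $M\le N$. The covering number is therefore the natural benchmark for all three parameters.

Better bounds are known in a fixed dimension $n$. There, the order $\eps^{-n/2}$ governs both the number of affine pieces~\cite{Dudley,BI,BGS} and the metric entropy~\cite{Bronshtein,GS}. Arya, da~Fonseca and Mount obtained polytope approximation bounds which adapt to the surface area or the volume of the body, with constants depending on $n$~\cite{AFMarea,AM}, and covering bounds of the form $2^{O(n)}\eps^{-(n-1)/2}$~\cite{AFMcover}. For sample sites fixed in advance, Bonito et al.~\cite{BCDDPS} show that the optimal number in the uniform norm on the cube has order $\eps^{-n}$, while sequential sampling in dimensions one and two is studied in~\cite{Rote,Sonnevend}. These results do not settle the problem in a Hilbert space. A subspace which approximates $C$ may need dimension $n$ far larger than $\log N_{\eps/L}(C)$, and then even a factor $2^{O(n)}$ is worse than the benchmark. We therefore ask, \textit{for an arbitrary compact convex set $C$:}
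\begin{enumerate}
 \item[(i)] \textbf{Pieces:} how many affine pieces does a reconstruction need?
 \item[(ii)] \textbf{Samples:} how many evaluations of $\rho$ are needed to find it?
 \item[(iii)] \textbf{Bits:} how many bits are needed to store an $\eps$-approximation of $\rho$ in any format?
\end{enumerate}

\subsection*{Contributions.}
All three questions have the same answer: the \textbf{square root} of the covering number, up to an absolute constant in the scale. Theorem~\ref{thm:upper} keeps the formula~\eqref{eq:formula}, its convexity and its Lipschitz constant, and replaces~\eqref{eq:old} by
\[
 \max\{N,d,M\}\le\sqrt{N_{c\eps/L}(C)} .
\]
The bounds on $d$ and $M$ hold for the very data used in~\cite{Kratsios}. The bound on $N$ uses logarithmically many rounds of adaptive sampling.

Theorem~\ref{thm:law} shows that the bounds on $N$ and $M$ are \textbf{optimal for each individual set} $C$, and answers (iii). It is a dimension-free form of the theorems of Dudley, Bronshteyn--Ivanov and Bronshtein for Lipschitz convex functions. Unlike those of~\cite{Kratsios}, our sites and slopes depend on the observed values. Proposition~\ref{prop:fixed} shows that this is unavoidable.

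\subsection*{Organization of Paper.}
Section~\ref{s:prelim} fixes notation and lists the classical results we use. Section~\ref{s:main} states the theorems, with examples in \S\ref{s:examples}. Section~\ref{s:conclusion} discusses what remains open, and Section~\ref{s:proofs} contains the proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
\begin{itemize}
 \item $B$ is the closed unit ball of the real Hilbert space $H$. For a closed subspace $F$, $P_F$ is the orthogonal projection onto $F$ and $B_F=B\cap F$. ``Symmetric'' means symmetric about the origin.
 \item $N_\delta(C)$ is the least number of open $\delta$-balls centred in $C$ which cover $C$. A \emph{$\delta$-net} of $C$ is a finite set $X\subseteq C$ with $C\subseteq X+\delta B$.
 \item $d_C(\alpha)$ is the least dimension of a linear subspace $V$ with $C\subseteq V+\alpha B$.
 \item A set is \emph{$r$-separated} if its distinct points are at distance greater than $r$. $\Pk(A,r)$ is the largest cardinality of an $r$-separated subset of $A$.
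 \item $\Cv(A,W)$ is the least number of translates of $W$ which cover $A$.
 \item $\|f\|_C=\sup_C|f|$, and $\Delta_uf(y)=f(y+u)+f(y-u)-2f(y)$.
 \item $\omega_n$ is the volume of the Euclidean unit ball of $\R^n$, and $U^\circ$ is the polar of $U$. In dimension $0$ a point has volume $1$.
 \item $x\lesssim y$ means $x\le ay$ for an absolute constant $a$. Unmarked logarithms are natural.
\end{itemize}
A maximal $r$-separated subset is an $r$-net. Consequently
\begin{equation}\label{eq:packcover}
 \Pk(A,2r)\le\Cv(A,rB)\le\Pk(A,r),\qquad \Pk(C,2r)\le N_r(C)\le\Pk(C,r/2).
\end{equation}
For a compact subset $A$ of a finite-dimensional subspace $F$, comparing volumes in $F$ gives
\begin{equation}\label{eq:volume}
 \frac{\vol(A)}{\vol(rB_F)}\le\Pk(A,r)\le\frac{\vol(A+\frac r2B_F)}{\vol(\frac r2B_F)} .
\end{equation}

\subsection{Measures of Complexity}
Let $\mathcal F_L(C)$ be the class of convex $L$-Lipschitz functions $C\to\R$. Fix $\xi_0\in C$ and put $\mathcal F^0_L(C)=\{\rho\in\mathcal F_L(C):\rho(\xi_0)=0\}$.

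\begin{definition}[Pieces, Samples, and Bits]
Let $\eps>0$.
\begin{itemize}
 \item $\pieces(\eps)$ is the least $M$ such that every $\rho\in\mathcal F_L(C)$ satisfies $\|\rho-f\|_C<\eps$ for some maximum $f$ of $M$ affine functions. The slopes are unrestricted.
 \item $\samples(\eps)$ is the least $N$ for which some deterministic algorithm, for every $\rho\in\mathcal F_L(C)$, evaluates $\rho$ at no more than $N$ points of $C$ and returns a function $f$ with $\|\rho-f\|_C<\eps$. Each point may depend on the earlier values, and $f$ may have any form.
 \item $\bits(\eps)=1+\log_2N_\eps(\mathcal F_L^0(C))$, where the covering number refers to $\|\cdot\|_C$.
\end{itemize}
\end{definition}

\subsection{Tools from Convex Geometry}
Besides textbook facts on convex functions and Gaussian measures, we use the following results.
\begin{enumerate}
 \item[(T1)] \emph{Pisier's regular form of Milman's ellipsoid}~\cite{Pisier89}, \cite[Chapter~7]{PisierBook}. There is an absolute constant $a_0$ such that every symmetric convex body $G\subseteq\R^n$ admits a centred ellipsoid $\mathcal E$ with $\Cv(G,t\mathcal E)\le e^{a_0n/t}$ and $\Cv(\mathcal E,tG)\le e^{a_0n/t}$ for all $t\ge1$. For a set with empty interior we apply this in its linear span.
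 \item[(T2)] \emph{Sudakov's inequality}~\cite[Chapter~5]{PisierBook}. If $S\subseteq\R^n$ is finite and $g$ is a standard Gaussian vector, then $r\sqrt{\log\Pk(S,r)}\lesssim\E\max_{s\in S}\langle g,s\rangle$ for all $r>0$.
 \item[(T3)] \emph{The Bourgain--Milman inequality}~\cite{BM}. There is an absolute $c_0>0$ such that $\vol(U)\vol(U^\circ)\ge c_0^n\omega_n^2$ for every symmetric convex body $U\subseteq\R^n$.
 \item[(T4)] \emph{The Rogers--Shephard inequality}~\cite{RS}. $\vol(A-A)\le4^n\vol(A)$ for every compact convex $A\subseteq\R^n$.
 \item[(T5)] \emph{Approximate subdifferentials}~\cite[\S23]{Rockafellar}. For convex $\varphi:\R^n\to\R$ and $s>0$, the set
 \[
  \partial_s\varphi(y)=\{p:\ \varphi(w)\ge\varphi(y)+\langle p,w-y\rangle-s\text{ for all }w\}
 \]
 is compact and convex, with support function $u\mapsto\inf_{t>0}(\varphi(y+tu)-\varphi(y)+s)/t$.
\end{enumerate}

\section{Main Results}\label{s:main}
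Our hypotheses are those of~\cite{Kratsios}.

\begin{setting}\label{setting}
The domain $C$ is a compact convex set of diameter $D>0$ in a separable real Hilbert space $H$. The numbers $L,\eps>0$ are arbitrary.
\end{setting}

Throughout this section $c>0$ is one absolute constant. It does not depend on $H$, $C$, $L$ or $\eps$.

\begin{theorem}[Structure-Preserving Reconstruction of Square-Root Size]\label{thm:upper}
In Setting~\ref{setting}, let $\rho\in\mathcal F_L(C)$.
\begin{enumerate}
 \item[(a)] Let $\{\xi_n\}_{n=1}^N$ be any $\eps/(4L)$-net of $C$. From the values $\rho(\xi_n)$ one can select slopes $p_1,\dots,p_M\in LB$ such that the function $f:H\to\R$ in~\eqref{eq:formula} is convex, $L$-Lipschitz, and satisfies $\|\rho-f\|_C<\eps$. Their number $M$ and the dimension $d$ of their span satisfy
 \[
  M\le\sqrt{N_{c\eps/L}(C)},\qquad d\le\min\big\{M,\ d_C(\eps/(16L))\big\}.
 \]
 \item[(b)] The conclusions of (a) also hold for a set of only
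 \[
  N\le\sqrt{N_{c\eps/L}(C)}
 \]
 sites in $C$. These are chosen by a deterministic rule in at most $2+\log_8(1+4LD/\eps)$ batches. Each batch depends on $\rho$ only through the values observed in earlier batches.
\end{enumerate}
\end{theorem}

Since the formula is unchanged, so are its network realizations in~\cite[Theorems~3.2 and~3.3]{Kratsios}. In particular, $f$ is a convex neural functional in the sense of that paper, with at most $\sqrt{N_{c\eps/L}(C)}$ input units and a single max-pooling unit.

The next result shows that no set $C$ allows a further improvement of $N$ or $M$, apart from the value of $c$.

\begin{theorem}[The Square-Root Law]\label{thm:law}
In Setting~\ref{setting},
\[
 \sqrt{N_{\eps/(cL)}(C)}\ \le\ \pieces(\eps),\ \samples(\eps),\ \bits(\eps)\ \le\ \sqrt{N_{c\eps/L}(C)} .
\]
\end{theorem}

The lower bound on bits applies to every encoding, and so to deep networks of any architecture with finitely encoded weights. Finally, we record why the sites and slopes must depend on the data. Part (a) is a standard argument; see~\cite[\S2.5]{BCDDPS} for the cube.

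\begin{proposition}[Fixed Sites or Fixed Slopes Lose the Square Root]\label{prop:fixed}
In Setting~\ref{setting}, consider a method with error less than $\eps$ for every $\rho\in\mathcal F_L(C)$.
\begin{enumerate}
 \item[(a)] If it uses only the values at $N$ sites fixed in advance, then $N\ge N_{2\eps/L}(C)$.
 \item[(b)] If $C$ is the unit ball of $H=\R^n$, and the output is max-affine with $M$ slopes fixed in advance, then $M\ge(L/(2\eps))^n$.
\end{enumerate}
\end{proposition}

\subsection{How Much Is Gained? Three Examples}\label{s:examples}
We take $L=1$.

\subsubsection*{Euclidean balls.}
For the unit ball of $\R^n$, \eqref{eq:packcover} and volume comparison show that the three complexities lie between $(c/\eps)^{n/2}$ and $(1+4/(c\eps))^{n/2}$. This is the classical rate, uniformly in $n$ and $\eps$.

\subsubsection*{An ellipsoid of analytic type.}
Let $C\subseteq\ell_2$ be the ellipsoid with semi-axes $e^{-j}$, $j\ge1$, and put $\lambda=\log(1/\eps)\to\infty$. Truncation and~\eqref{eq:volume} give $\log N_\eps(C)\sim\lambda^2/2$, and $d_C(\eps)\sim\lambda$. The construction of~\cite{Kratsios} has $\log N\sim\lambda^2/2$ and $\log M\sim\lambda^2$. By Theorem~\ref{thm:law}, the optimal values of $\log N$ and $\log M$ are both asymptotic to $\lambda^2/4$.

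\subsubsection*{A set far from all small subspaces.}
Let $C\subseteq\ell_2$ be the closed convex hull of $\{\pm e_j/\log(j+2):j\ge1\}$. A subspace of dimension $d\ge1$ is at distance at least $2^{-1/2}$ from one of $e_1,\dots,e_{2d}$. Thus $\log d_C(\eps)\gtrsim1/\eps$ for small $\eps$, and the number of slopes in~\cite{Kratsios} is doubly exponential in $1/\eps$. Truncation and Maurey's empirical method~\cite{Maurey} give $\log N_\eps(C)\lesssim\eps^{-3}$, so our formula has $\exp(O(\eps^{-3}))$ pieces.

\section{Conclusion}\label{s:conclusion}
On every compact convex subset of a Hilbert space, the numbers of affine pieces, adaptive samples and bits needed for a convex Lipschitz functional are given by the square root of the covering number (Theorem~\ref{thm:law}). The first two are attained together by the formula~\eqref{eq:formula} (Theorem~\ref{thm:upper}). Preserving convexity and the exact Lipschitz constant thus costs at most an absolute factor in the accuracy.

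\subsection{Future Work}
We have not optimized $c$, and we do not bound the running time needed to select the sites and slopes. Efficient selection rules would be useful. One may also ask which Banach spaces obey the same law. In a finite-dimensional normed space with unit ball $U$, and for a symmetric body $C$ and $L=1$, rounding the slopes gives $\pieces(\eps)\le\Cv(U^\circ,\frac\eps4C^\circ)$. Our lower bound, if valid in all such spaces with one constant, would therefore imply Pietsch's duality conjecture for metric entropy. That conjecture holds in the Euclidean case~\cite{AMS}, but counterexamples to the general case have been announced~\cite{OpenAI}.

\section{Proofs}\label{s:proofs}
After dividing $\rho$ and $\eps$ by $L$, we assume $L=1$. Every $g\in\mathcal F_1(C)$ has the convex $1$-Lipschitz extension $x\mapsto\min_{\xi\in C}\{g(\xi)+\|x-\xi\|\}$ to $H$. Decreasing $c$ weakens all our claims, so each may be proved with its own absolute constant.

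\subsection{Proof of the Reconstruction Result (Theorem~\ref{thm:upper})}
There are four steps. Step~1 introduces a local entropy $h$ and shows that factors $e^{O(h)}$ can be absorbed by a constant change of scale. Step~2 covers $C$ by $e^h$ thin neighbourhoods of flats of dimension $O(h)$. Step~3 proves a square-root bound on a flat, with a loss exponential in its dimension. Step~4 combines these into a dimension-free rule for improving an approximation by a constant factor.

\subsubsection{Step 1 - Packing Numbers of Convex Sets}
Part (a) below is a variant of~\cite[Lemma~10]{AMS}. Part (b) uses the injection behind Ruzsa's triangle inequality; see~\cite[Chapter~2]{TV}.

\begin{lemma}[Growth and Symmetrization]\label{lem:growth}
Let $A$ be a non-empty compact convex set in any normed space.
\begin{enumerate}
 \item[(a)] Suppose that $Z\subseteq A$ is $r$-separated and has diameter at most $br$, where $b\ge1$. Then $\Pk(A,(4b)^{-j}s)\ge|Z|^j\,\Pk(A,s)$ for all $0<s\le2br$ and all integers $j\ge0$.
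 \item[(b)] $\Pk(A-A,r)\le\Pk(A,r/512)$ for all $r>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By iteration it suffices to treat $j=1$. Let $X\subseteq A$ be $s$-separated and put $t=s/(4br)\le1/2$. Consider the points $(1-t)x+tz\in A$ with $(x,z)\in X\times Z$. Two of them with different $x$ are at distance greater than $s/2-s/4\ge s/(4b)$. Two with the same $x$ and different $z$ are at distance greater than $tr=s/(4b)$.

(b) Let $X\subseteq A$ and $Y\subseteq A-A$ be $r$-separated, and let $X'\subseteq A$ be $r/8$-separated, all of maximum cardinality. Write each $y\in Y$ as $u_y-v_y$ with $u_y,v_y\in A$. Map $(x,y)\in X\times Y$ to a pair of points of $X'$ which are within $r/8$ of $(x+u_y)/2$ and $(x+v_y)/2$, respectively. If $(x,y)$ and $(x',y')$ have the same image, then
\[
 \|x+u_y-x'-u_{y'}\|\le r/2,\qquad\|x+v_y-x'-v_{y'}\|\le r/2 .
\]
Hence $\|y-y'\|\le r$, so $y=y'$, and then $x=x'$. Thus $|X||Y|\le|X'|^2$.

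Some ball of radius $r$ centred in $X$ contains a set $Z\subseteq X'$ with $|Z|\ge|X'|/|X|$. Part (a), with separation $r/8$, $b=16$ and $s=r/8$, gives $\Pk(A,r/512)\ge|Z||X'|\ge|Y|$.
\end{proof}

Taking for $Z$ two points of $C$ at distance $D$, with $r=D/2$ and $b=2$, we obtain
\begin{equation}\label{eq:double}
 \Pk(C,s/8)\ge2\,\Pk(C,s)\qquad(0<s\le2D).
\end{equation}
For a compact symmetric convex set $K\subseteq H$, define the \emph{local entropy}
\[
 h(K,r)=\log\Pk(K\cap4rB,r).
\]
Lemma~\ref{lem:growth}(a) with $b=8$ gives the absorption inequality
\begin{equation}\label{eq:absorb}
 e^{jh(K,r)}\,\Pk(K,r)\le\Pk(K,32^{-j}r)\qquad(j=0,1,2,\dots).
\end{equation}

\begin{lemma}[Properties of Local Entropy]\label{lem:local}
Let $K\subseteq H$ be compact, symmetric and convex.
\begin{enumerate}
 \item[(a)] $h(K,r)$ is non-increasing in $r$.
 \item[(b)] $\Pk(A,2r)\le e^{h(K,r)}\,\Pk(A,8r)$ for every $A\subseteq K$.
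 \item[(c)] $h(QK,r)\le2h(K,r/32)$ for every orthogonal projection $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $r'\le r$, multiplication by $r'/r$ maps $K\cap4rB$ into $K\cap4r'B$.

(b) Cover $A$ by $\Pk(A,8r)$ balls $x+8rB$ with $x\in A$. The map $y\mapsto(y-x)/2$ sends a $2r$-separated subset of $K\cap(x+8rB)$ to an $r$-separated subset of $K\cap4rB$.

(c) Put $K_0=\{x\in K:\|Qx\|\le4r\}$. Choose a set $Y\subseteq K_0$ of $e^{h(QK,r)}$ points whose images under $Q$ are at mutual distance greater than $r$. Let $X\subseteq K_0$ be $r$-separated of maximum cardinality. Consider the points $(15y+x)/16\in K_0$ with $(y,x)\in Y\times X$. For different $y$, their images under $Q$ are at distance greater than $(15r-8r)/16$. For equal $y$ and different $x$, the points are at distance greater than $r/16$. Using (b) twice, and (a), we get
\[
 |Y|\,\Pk(K_0,r)\le\Pk(K_0,r/16)\le e^{2h(K,r/32)}\,\Pk(K_0,r).\qedhere
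\]
\end{proof}

\subsubsection{Step 2 - Reduction to Low-Dimensional Flats}
This auxiliary step draws on the local theory of Banach spaces. Inequality~\eqref{eq:geometric} is of the type of the Milman--Szarek geometric lemma~\cite{MS}, \cite[Proposition~5]{AMS}. We prove it by Maurey's empirical method~\cite{Maurey} and the dyadic rounding familiar from approximate convexity. The linearization which follows is a crude form of Pisier's $K$-convexity argument~\cite[Chapter~2]{PisierBook}. Iteration over radii is also the scheme of~\cite{AMS}.

\begin{lemma}[One Scale]\label{lem:onescale}
There is an absolute constant $a_1$ with the following property. Let $R\ge64$ and $k\ge1$, and let $K\subseteq RB$ be compact, symmetric and convex with $\Pk(K,2)\le e^k$. Then there is a subspace $E$ with
\[
 \dim E\le a_1k,\qquad\Cv\big(K,E+\tfrac R8B\big)\le e^{a_1k/R}.
\]
\end{lemma}
\begin{proof}
Choose a symmetric $2$-net $S$ of $K$ with $|S|\le2e^k$. If $S=\{0\}$, take $E=\{0\}$. Otherwise work in the finite-dimensional space $H_0=\spn S$. There $|v|_S=\max_{s\in S}\langle v,s\rangle$ is a norm, and $|v|_S\le R\|v\|$.

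For each pair $s,s'\in S$ choose $s''\in S$ such that the \emph{residual} $(s+s')/2-s''$ has norm at most $2$. For $g\in H_0$, let $\gamma(g)$ be the maximum of $|\langle g,v\rangle|/\|v\|$ over all non-zero $v$ which are residuals or points of $S$. When $g$ is a standard Gaussian vector in $H_0$, this is the largest modulus of at most $6e^{2k}$ standard Gaussian variables. Hence $\E\gamma^2\lesssim k$.

\emph{A bound on the convex hull.} Let $j=\lceil2\log_2R\rceil$, and let $y$ be an average of $2^j$ points of $S$, with repetitions allowed. Pair these points and round each midpoint to $S$. After $j$ such rounds we have $y=s+w_1+\dots+w_j$, where $s\in S$ and each $w_i$ is an average of residuals. Then $\|s\|\le\|y\|+2j$, and so
\[
 \langle g,y\rangle\le\gamma(g)(\|s\|+2j)\le\gamma(g)(\|y\|+4j).
\]
Any $x\in\conv S$ is the mean of a distribution on $S$. The average $y$ of $2^j$ independent draws from it has mean $x$, and the mean of $\|y-x\|^2$ is at most $R^22^{-j}\le1$. Averaging over $y$ gives, with $\lambda=4j+1$,
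\begin{equation}\label{eq:geometric}
 \langle g,x\rangle\le\gamma(g)(\|x\|+\lambda)\qquad(g\in H_0,\ x\in\conv S).
\end{equation}
By the minimax theorem,
\[
 \min_{\|u\|\le\gamma(g)}|g-u|_S=\max_{x\in\conv S}\big(\langle g,x\rangle-\gamma(g)\|x\|\big)\le\lambda\gamma(g).
\]
Let $u(g)$ be the point of least Hilbert norm in $\{u\in H_0:|g-u|_S\le\lambda\gamma(g)\}$. The map $u$ is continuous and odd, and $\|u(g)\|\le\gamma(g)$.

\emph{Linearization.} Expand $u$ in Hermite polynomials. Only odd degrees occur. The component of degree one is a linear map $A$, and $\|A\|_{\mathrm{HS}}^2\le\E\|u(g)\|^2\lesssim k$. For $0<t<1$ consider the Ornstein--Uhlenbeck operator
\[
 \mathcal T_tv(g)=\E_{g'}\,v\big(tg+\sqrt{1-t^2}\,g'\big),
\]
where $g'$ is an independent copy of $g$. It multiplies the component of degree $i$ by $t^i$. Therefore
\[
 \E\|t^{-1}\mathcal T_tu(g)-Ag\|^2\le t^4\,\E\gamma^2 .
\]
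By Jensen's inequality, $\mathcal T_t$ does not increase $\E|v(g)|_S$. Now write
\[
 g-Ag=t^{-1}\mathcal T_t(\mathrm{id}-u)(g)+\big(t^{-1}\mathcal T_tu(g)-Ag\big)
\]
and take $t=R^{-1/3}$. Since $\lambda\lesssim\log R$,
\[
 \E\max_{s\in S}\langle g,(I-A^*)s\rangle=\E|g-Ag|_S\lesssim(\lambda/t+Rt^2)\sqrt k\lesssim\sqrt{Rk}.
\]
By (T2), $\log\Cv((I-A^*)S,\frac R{16}B)\lesssim k/R$.

Let $E$ be spanned by the left singular vectors of $A^*$ with singular value greater than $1/64$. Then $\dim E\le64^2\|A\|_{\mathrm{HS}}^2\lesssim k$ and $A^*S\subseteq E+\frac R{64}B$. Thus $K\subseteq(I-A^*)S+E+(2+\frac R{64})B$. The lemma follows because $2+\frac R{64}+\frac R{16}\le\frac R8$.
\end{proof}

\begin{lemma}[Covering by Thin Neighbourhoods of Flats]\label{lem:flats}
There is an absolute constant $\Lambda\ge1$ with the following property. Let $K\subseteq H$ be compact, symmetric and convex, let $r>0$, and put $h=h(K,r)$. Then there is a subspace $F$ with
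\[
 \dim F\le6h,\qquad\Cv(K,F+\Lambda rB)\le e^h .
\]
\end{lemma}
\begin{proof}
If $h=0$, then $K\subseteq rB$ by convexity, and $F=\{0\}$ works. So assume $h\ge\log2$, and rescale so that $r=1/32$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:allproj}
 h(QK,s)\le2h\quad\text{for all }s\ge1\text{ and all orthogonal projections }Q.
\end{equation}
Let $R_0\ge64$ be a sufficiently large absolute constant. We claim that for every $R\ge R_0$ and every subspace $F$ with $\dim F\le6h$, there is a subspace $F'$ with $\dim F'\le6h$ and
\begin{equation}\label{eq:halving}
 \Cv\big(K,F'+\tfrac R2B\big)\le\exp(hR^{-1/4})\,\Cv(K,F+RB).
\end{equation}

Let $K_1=(P_{F^\perp}K)\cap RB$. Apply Lemma~\ref{lem:local}(b) repeatedly inside $P_{F^\perp}K$, using~\eqref{eq:allproj} and $\Pk(K_1,2R)=1$. This gives $\Pk(K_1,2)\le e^k$ with $k=2h\lceil\log_4R\rceil$. Let $E$ be the subspace which Lemma~\ref{lem:onescale} provides for $K_1$. Put $G=F+E$, so that $n=\dim G\lesssim h\log R$.

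Let $\mathcal E$ be the ellipsoid of (T1) for $K_2=P_GK$, and put $t=R^{1/3}$. If $R_0$ is large enough, then
\begin{equation}\label{eq:largeR}
 a_0n/t+a_1k/R\le hR^{-1/4},\qquad4t^2\le R/8 .
\end{equation}
Let $F'$ be spanned by the semi-axes of $\mathcal E$ of length at least $4t$, and let $m=\dim F'$. Then
\[
 4tB_{F'}\subseteq\mathcal E,\qquad t\mathcal E\subseteq F'+\tfrac R8B .
\]
By~\eqref{eq:volume}, $4tB_{F'}$ contains a $2t$-separated set of at least $2^m$ points. Since $\Cv(\mathcal E,tK_2)\le e^h$, one translate of $tK_2$ contains a subset $Z$ of at least $2^me^{-h}$ of them. For $z_0\in Z$, the set $(Z-z_0)/(2t)$ is $1$-separated and lies in $K_2\cap4B$. By~\eqref{eq:allproj}, $2^me^{-h}\le e^{2h}$. Hence $m\le6h$.

If $x\in K\cap(F+RB)$, then $x=P_Gx+P_{G^\perp}P_{F^\perp}x\in K_2+P_{G^\perp}K_1$. The first summand is covered by at most $e^{a_0n/t}$ translates of $F'+\frac R8B$. The second is covered by at most $e^{a_1k/R}$ translates of $\frac R8B$, because $P_{G^\perp}E=\{0\}$. By~\eqref{eq:largeR},
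\[
 \Cv\big(K\cap(F+RB),\,F'+\tfrac R4B\big)\le\exp(hR^{-1/4}).
\]
If a set $K\cap(z+F+RB)$ contains a point $x_0$, then it lies in $x_0+2(K\cap(F+RB))$. This proves~\eqref{eq:halving}.

Choose $J$ with $K\subseteq2^JR_0B$, start from $F=\{0\}$, and apply~\eqref{eq:halving} for $R=2^JR_0,\dots,2R_0$ in turn. The last subspace $F$ has $\dim F\le6h$ and
\[
 \log\Cv(K,F+R_0B)\le h\sum_{j\ge1}(2^jR_0)^{-1/4}\le h
\]
when $R_0$ is large enough. Take $\Lambda=32R_0$.
\end{proof}

\subsubsection{Step 3 - The Square Root on a Single Flat}
The sets $U_y$ below are a functional version of Macbeath regions. Counting such regions through the Mahler volume is an idea of Arya, da~Fonseca and Mount~\cite{AFMarea,AFMcover}. We carry out the count in the space of point--slope pairs, using Minty's change of variables~\cite{Minty} adapted to the ellipsoid of (T1).

\begin{lemma}[Covering by Regions of Small Second Difference]\label{lem:macbeath}
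There is an absolute constant $a_2\ge1$ with the following property. Let $\varphi:\R^n\to\R$ be convex and $1$-Lipschitz, let $s>0$ and $0<\theta\le1$, and put
\[
 U_y=\{u\in\R^n:\Delta_u\varphi(y)\le s\}.
\]
Let $\Omega\subseteq\R^n$, and let $G$ be a symmetric convex body containing $y+U_y$ for every $y\in\Omega$. Then $\Omega$ is covered by at most
\begin{equation}\label{eq:count}
 \Big(\frac{a_2}\theta\Big)^n\sqrt{\frac{\vol(G)}{s^n\omega_n}}
\end{equation}
sets of the form $y+\theta U_y$ with $y\in\Omega$.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. In this proof $B$ is the unit ball of $\R^n$. The function $u\mapsto\Delta_u\varphi(y)$ is convex, even, and zero at the origin. For $y\in\Omega$, the set $U_y$ is bounded and contains $\frac s2B$, so it is a symmetric convex body. Given $y$, write $\psi$ for $\varphi$ minus a supporting affine function at $y$. Then $\psi$ has the same second differences as $\varphi$. Moreover $\psi\ge0$, $\psi(y)=0$, and $\psi\le s$ on $y+U_y$.

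\emph{Overlapping regions are comparable.} Let $z=y+v$ with $2v\in U_y$. If $2u\in U_y$, then $z\pm u\in y+U_y$. So $\Delta_u\psi(z)\le2s$ and $u/2\in U_z$. Thus $U_y\subseteq4U_z$. Conversely, let $u\in U_z$. From $y\pm\frac23u=\frac23(z\pm u)+\frac13(y-2v)$ and $2\psi(z)\le\psi(y+2v)$ we obtain
\[
 \Delta_{2u/3}\psi(y)\le\tfrac23\big(s+2\psi(z)+\psi(y-2v)\big)\le\tfrac23\big(s+\Delta_{2v}\psi(y)\big)\le\tfrac43s .
\]
Hence $u/2\in U_y$, and so $U_z\subseteq2U_y$.

Put $\tau=\theta/9$. If $y+\tau U_y$ and $y'+\tau U_{y'}$ share a point $z$, then $U_{y'}\subseteq4U_z\subseteq8U_y$, and therefore $y'\in y+\theta U_y$. It now suffices to show that any pairwise disjoint sets $y_i+\tau U_{y_i}$, with $y_1,\dots,y_m\in\Omega$, number at most~\eqref{eq:count}. A maximal such family then gives the cover.

Consider the compact set
\[
 W=\{(z,p):z\in G,\ p\in\partial_{3s}\varphi(z)\}.
\]
It lies in $G\times B$, because $\varphi$ is $1$-Lipschitz on all of $\R^n$.

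\emph{A lower bound for $\vol(W)$.} Let $y\in\Omega$, $p\in\partial_s\varphi(y)$ and $u\in U_y$. Let $\chi$ be $\varphi-\langle p,\cdot\rangle$ minus its infimum. Then $\chi\ge0$ and $\chi(y)\le s$, so $\chi(y+u)\le s+2\chi(y)-\chi(y-u)\le3s$. This shows that
\[
 (y+U_y)\times\partial_s\varphi(y)\subseteq W .
\]
Next let $u$ lie on the boundary of $U_y$, so that $\psi(y+u)+\psi(y-u)=s$. We have $(\psi(y+tu)+s)/t\ge\psi(y+u)$ for all $t>0$. For $t\le1$ this follows from $\psi(y+u)\le s$, and for $t\ge1$ from convexity. The same holds for $-u$. Since $\partial_s\psi(y)$ is a translate of $\partial_s\varphi(y)$, (T5) shows that the support function of $\partial_s\varphi(y)-\partial_s\varphi(y)$ is at least $s$ at $u$. That is, this difference body contains $sU_y^\circ$. By (T3) and (T4),
\[
 \vol(U_y)\vol(\partial_s\varphi(y))\ge(c_0s/4)^n\omega_n^2 .
\]
The sets $(y_i+\tau U_{y_i})\times\partial_s\varphi(y_i)$ are disjoint subsets of $W$. Hence
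\begin{equation}\label{eq:Wlower}
 \vol(W)\ge m\,(c_0\tau s/4)^n\omega_n^2 .
\end{equation}

\emph{An upper bound for $\vol(W)$.} Write the ellipsoid of (T1) for $G$ as $TB$, with $T$ positive definite. Then
\[
 \vol(G+TB)\le e^{a_0n}2^n\omega_n\det T,\qquad\omega_n\det T\le e^{a_0n}\vol(G).
\]
The shear $(z,p)\mapsto(z+Tp,p)$ preserves volume, and on $W$ its first coordinate lies in $G+TB$. Any two points $(z,p),(z',p')\in W$ satisfy $\langle z-z',p-p'\rangle\ge-6s$. If also $z+Tp=z'+Tp'$, then $\langle T(p-p'),p-p'\rangle\le6s$. So each fibre of the sheared set lies in a translate of $\sqrt{6s}\,T^{-1/2}B$. By Fubini's theorem,
\[
 \vol(W)\le\vol(G+TB)\,\frac{(6s)^{n/2}\omega_n}{\sqrt{\det T}}\le\big(2e^{3a_0/2}\sqrt{6s}\big)^n\omega_n^2\sqrt{\vol(G)/\omega_n}.
\]
Comparison with~\eqref{eq:Wlower} bounds $m$ by~\eqref{eq:count}.
\end{proof}

\subsubsection{Step 4 - A Dimension-Free Refinement Rule}

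\begin{lemma}[Refinement]\label{lem:refine}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $f:H\to\R$ be convex and $1$-Lipschitz, and let $s>0$. Then, for some $m\le\sqrt{\Pk(C,c_1s)}$, there are sets $C_1,\dots,C_m$ with union $C$, points $\zeta_1,\dots,\zeta_m\in C$, and $1$-Lipschitz affine functions $\ell_1,\dots,\ell_m\le f$ on $H$, such that for all $i$ and all $x\in C_i$:
\begin{enumerate}
 \item[(a)] $f(x)-\ell_i(x)\le s$;
 \item[(b)] $|(g-f)(x)-(g-f)(\zeta_i)|\le s/32$ for every $g\in\mathcal F_1(C)$ with $\|g-f\|_C\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $K=C-C$, $\theta=2^{-10}$, $r=\theta s/\Lambda$ and $h=h(K,r)$. Since $C\subseteq\xi_0+K$, Lemma~\ref{lem:flats} covers $C$ by at most $e^h$ sets $A+\theta sB$. Here each flat $A$ is a translate of one subspace $F$ of dimension $n\le6h$.

Fix such a flat $A$. Let $\varphi$ be the restriction to $A$ of the convex $1$-Lipschitz function $\frac12(f+\dist(\cdot,C))$, and let $U_y\subseteq F$ be its regions as in Lemma~\ref{lem:macbeath}. Put $\Omega=\{y\in A:\dist(y,C)\le\theta s\}$. Second differences of convex functions are non-negative. So for $y\in\Omega$ and $u\in U_y$,
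\begin{equation}\label{eq:inregion}
 \Delta_uf(y)\le2s,\qquad\dist(y\pm u,C)\le2s+2\theta s\le4s .
\end{equation}
Identify $A$ with $F$ by taking the point of $A$ nearest to $\xi_0$ as the origin. By~\eqref{eq:inregion}, $y+U_y$ then lies in $G=P_FK+4sB_F$. Also $\vol(G)\le\Pk(K,s)(5s)^n\omega_n$.

Apply Lemma~\ref{lem:macbeath} on each flat, and list all the resulting sets as $y_i+\theta U_i$, $1\le i\le m$, viewed again as subsets of $H$. Since $n\le6h$ and $r\le s$, there is an absolute integer $j$ such that
\[
 m^2\le e^{2h}(a_2/\theta)^{2n}5^n\,\Pk(K,s)\le e^{jh}\,\Pk(K,r)\le\Pk(K,32^{-j}r)\le\Pk(C,32^{-j}r/512).
\]
The last two inequalities are~\eqref{eq:absorb} and Lemma~\ref{lem:growth}(b). This is the required bound, with $c_1=32^{-j}\theta/(512\Lambda)$.

Put $C_i=C\cap(y_i+\theta U_i+\theta sB)$. These sets cover $C$, because each point of $C$ is within $\theta s$ of one of the sets $\Omega$. Choose $\zeta_i\in C$ within $\theta s$ of $y_i$, and let $\ell_i$ be a supporting affine function of $f$ at $y_i$.

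Fix $x\in C_i$ and drop the index $i$. There is $u\in U$ with $\|x-y-\theta u\|\le\theta s$. By~\eqref{eq:inregion}, $0\le(f-\ell)(y\pm u)\le2s$. Since $(f-\ell)(y)=0$, convexity gives
\begin{equation}\label{eq:fell}
 0\le(f-\ell)(y+\theta u)\le2\theta s .
\end{equation}
As $f-\ell$ is $2$-Lipschitz, $(f-\ell)(x)\le4\theta s$. This proves (a).

For (b), extend $g$ to a convex $1$-Lipschitz function on $H$. Then $|g-f|\le s+2\dist(\cdot,C)$, which is at most $9s$ at $y$ and $y\pm u$. So the convex function $\chi=g-\ell$ has modulus at most $11s$ at these three points. Convexity gives
\[
 \theta\big(\chi(y)-\chi(y-u)\big)\le\chi(y+\theta u)-\chi(y)\le\theta\big(\chi(y+u)-\chi(y)\big),
\]
whence $|\chi(y+\theta u)-\chi(y)|\le22\theta s$. Together with~\eqref{eq:fell}, this shows that the values of $g-f$ at $y+\theta u$ and at $y$ differ by at most $24\theta s$. Moving these points to $x$ and $\zeta$ adds at most $4\theta s$. Finally, $28\theta<1/32$.
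\end{proof}

\subsubsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eps>D$, take $M=1$ and $p_1=0$, and in (b) take the single site $\xi_0$. The error is then at most $D$. From now on assume $\eps\le D$, and put
\[
 \Pi=\sqrt{\Pk(C,c_1\eps/2)},\qquad s_k=2D\,8^{-k},\qquad J=\lceil\log_8(4D/\eps)\rceil .
\]
Then $s_J\le\eps/2<s_{J-1}$. By~\eqref{eq:double} and~\eqref{eq:packcover}, with $c=8^{-10}c_1/4$,
\begin{equation}\label{eq:sum}
 \sum_{k=0}^{J-1}\sqrt{\Pk(C,c_1s_k)}\le\Pi\sum_{i\ge0}2^{-i/2}\le4\Pi,\qquad32\,\Pi\le\sqrt{\Pk(C,2c\eps)}\le\sqrt{N_{c\eps}(C)} .
\end{equation}

For a finite non-empty set $X\subseteq C$ we use the interpolant of~\cite[Lemma~5.2]{Kratsios},
\[
 f_X(x)=\sup_{p\in B}\Phi_X(p,x),\qquad\Phi_X(p,x)=\min_{\xi\in X}\big\{\rho(\xi)+\langle p,x-\xi\rangle\big\}.
\]
It is convex and $1$-Lipschitz, depends only on the data on $X$, and decreases as $X$ grows. Clearly $f_X\le\rho$ on $X$. Taking for $p$ a subgradient at $x\in C$ of the extension of $\rho$ shows that $f_X(x)\ge\rho(x)$. Hence
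\begin{equation}\label{eq:sandwich}
 \rho\le f_X\le\rho+2\dist(\cdot,X)\quad\text{on }C.
\end{equation}

\emph{Choice of the sites.} We need a set $X$ such that
\begin{equation}\label{eq:goodX}
 0\le f_X-\rho\le\eps/2\quad\text{on }C.
\end{equation}
In part (a), the given net has this property by~\eqref{eq:sandwich}.

For part (b), start with $X_0=\{\xi_0\}$, for which $\|f_{X_0}-\rho\|_C\le s_0$. Suppose that $\|f_{X_k}-\rho\|_C\le s_k$. Apply Lemma~\ref{lem:refine} to the known function $f_{X_k}$ with $s=s_k$. Evaluate $\rho$ at the points $\zeta_i$, and add these points to $X_k$ to form $X_{k+1}$. On $C$ we have
\[
 \rho\le f_{X_{k+1}}\le f_{X_k}\le\rho+s_k .
\]
So Lemma~\ref{lem:refine}(b) applies both to $g=\rho$ and to $g=f_{X_{k+1}}|_C$. These two functions agree at each $\zeta_i$. Subtracting the two estimates gives $\|f_{X_{k+1}}-\rho\|_C\le s_k/16\le s_{k+1}$.

Thus $X=X_J$ satisfies~\eqref{eq:goodX}. It is found in $J+1$ batches, and $|X|\le1+4\Pi\le\sqrt{N_{c\eps}(C)}$ by~\eqref{eq:sum}.

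\emph{Choice of the slopes.} Apply Lemma~\ref{lem:refine} to $f_X$ with $s=\eps/2$. This requires no further samples. It gives $M\le\Pi$ affine minorants $\ell_m$ of $f_X$, with slopes $q_m\in B$. Since $\ell_m\le\rho$ on $X$, we have $\ell_m\le\Phi_X(q_m,\cdot)\le f_X$. By Lemma~\ref{lem:refine}(a) and~\eqref{eq:goodX},
\[
 \big\|\rho-\max_m\Phi_X(q_m,\cdot)\big\|_C\le\eps/2 .
\]
Let $V$ be a subspace of dimension $d_C(\eps/16)$ with $C\subseteq V+\frac\eps{16}B$, and put $p_m=P_Vq_m\in B$. For $x,\xi\in C$,
\[
 |\langle q_m-p_m,x-\xi\rangle|\le\|P_{V^\perp}(x-\xi)\|\le\eps/8 .
\]
Hence $f=\max_m\Phi_X(p_m,\cdot)$ satisfies $\|\rho-f\|_C\le5\eps/8<\eps$. This function is exactly~\eqref{eq:formula}. It is a maximum of $1$-Lipschitz affine functions, so it is convex and $1$-Lipschitz. Its slopes span a space of dimension at most $\min\{M,\dim V\}$.
\end{proof}

\subsection{Proof of the Square-Root Law (Theorem~\ref{thm:law})}
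All three lower bounds come from one quadratic form adapted to $C$. For a bounded self-adjoint operator $T\ge I$ on $H$, put $\|x\|_T=\|T^{-1/2}x\|$, and write $\Pk_T$ for packing numbers in this norm.

\begin{lemma}[An Adapted Quadratic Form]\label{lem:quadratic}
There are absolute constants $\Lambda_1,\eta>0$ with the following property. For every non-empty compact convex $C\subseteq H$ there are such an operator $T$, a point $z\in H$, and points $x_1,\dots,x_M\in C\cap(z+\Lambda_1TB)$ with
\[
 \|x_i-x_j\|_T>\eta\quad(i\ne j),\qquad M\ge\sqrt{\Cv(C,\Lambda_1B)} .
\]
\end{lemma}
\begin{proof}
Put $K=C-C$, $h=h(K,1)$, $\kappa=1+6a_0$ and $\Lambda_1=\Lambda+2$. Take $F$ from Lemma~\ref{lem:flats} with $r=1$, and let $\mathcal E$ be the ellipsoid of (T1) for $P_FK$. Let $V$ be spanned by the semi-axes of $\mathcal E$ of length at least $1$. Let $m=\dim V\le6h$, and let $\Gamma$ be the product of those lengths. Let $T$ multiply each of these axis directions by its length and act as the identity on $V^\perp$. Then $P_V\mathcal E=TB_V$ and $\mathcal E\subseteq TB_V+B$.

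\emph{Covering.} We have $C\subseteq\xi_0+P_FK+P_{F^\perp}K$. So $C$ is covered by at most $e^{\kappa h}$ translates of $\mathcal E+\Lambda B\subseteq TB_V+(\Lambda+1)B$. Since $B\subseteq TB$, and $\Pk(TB_V,1)\le3^m\Gamma$ by~\eqref{eq:volume},
\begin{equation}\label{eq:twocovers}
 \Cv(C,\Lambda_1TB)\le e^{\kappa h},\qquad\Cv(C,\Lambda_1B)\le e^{\kappa h}3^{6h}\,\Gamma .
\end{equation}

\emph{Packing along $V$.} Projecting a cover of $\mathcal E$ by translates of $P_FK$ onto $V$ gives $\vol(P_VK)\ge e^{-\kappa h}\Gamma\omega_m$. Hence $\vol(T^{-1/2}P_VK)\ge e^{-\kappa h}\sqrt\Gamma\,\omega_m$. Since $\|x\|_T\ge\|T^{-1/2}P_Vx\|$, \eqref{eq:volume} yields
\begin{equation}\label{eq:alongV}
 \Pk_T(K,s)\ge e^{-\kappa h}\sqrt\Gamma\,s^{-m}\qquad(s>0).
\end{equation}

\emph{Packing across $V$.} The set $K\cap4B$ contains $e^h$ points which are $1$-separated in the norm of $H$. By~\eqref{eq:volume}, $4B_V$ is covered by $33^m$ balls of radius $1/4$. So there is a subset $Z$ of these points, with $|Z|\ge e^h33^{-m}$, whose projection onto $V$ has diameter at most $1/2$. The difference of two distinct points of $Z$ then has a $V^\perp$-component of norm greater than $1/2$. In the norm $\|\cdot\|_T$, the set $Z$ is therefore $1/2$-separated, and it has diameter at most $8$.

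Put $j=\lceil3\kappa\rceil+4$ and $\eta=(64\cdot33)^{-j}/512$. In the norm $\|\cdot\|_T$, apply Lemma~\ref{lem:growth}(b), then Lemma~\ref{lem:growth}(a) with $b=16$, and then~\eqref{eq:alongV}:
\[
 \Pk_T(C,\eta)\ge\Pk_T(K,64^{-j}33^{-j})\ge(e^h33^{-m})^j\,\Pk_T(K,33^{-j})\ge e^{(j-\kappa)h}\sqrt\Gamma .
\]
By~\eqref{eq:twocovers}, one translate of $\Lambda_1TB$ contains $M\ge e^{(j-2\kappa)h}\sqrt\Gamma$ points of such a packing of $C$. Finally,
\[
 M^2\ge e^{(2\kappa+8)h}\,\Gamma\ge e^{\kappa h}3^{6h}\,\Gamma\ge\Cv(C,\Lambda_1B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bounds.} The bounds on pieces and samples follow from Theorem~\ref{thm:upper}. Every $\rho\in\mathcal F_1^0(C)$ has $\|\rho\|_C\le D$, so $\bits(\eps)=1$ if $\eps>D$. Otherwise, use the notation of~\eqref{eq:sum}. Let $\nu_k$ be the least number of subsets of diameter at most $s_k$ which cover $\mathcal F_1^0(C)$. Then $\nu_0=1$.

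Given one such subset, pick a member $f$, extend it to $H$, and apply Lemma~\ref{lem:refine} with $s=s_k$. Split $[-s_k,s_k]$ into $32$ intervals of equal length. Classify the members $g$ of the subset by the intervals containing the numbers $(g-f)(\zeta_i)$. By Lemma~\ref{lem:refine}(b), each class has diameter at most $s_k/16+2s_k/32=s_{k+1}$. Hence
\[
 \log_2\nu_{k+1}\le\log_2\nu_k+5\sqrt{\Pk(C,c_1s_k)} .
\]
Since $s_J<\eps$, \eqref{eq:sum} gives $\bits(\eps)\le1+\log_2\nu_J\le1+20\Pi\le\sqrt{N_{c\eps}(C)}$.

\emph{Lower bounds.} We cut disjoint caps off a paraboloid, as in the classical finite-dimensional arguments~\cite{Dudley,Bronshtein}. Put $\beta=\eta^2/(8\Lambda_1)$. The substitution $\rho\mapsto t\rho(\cdot/t)$ shows that the claim is unchanged when $C$ and $\eps$ are both multiplied by $t>0$. So we may assume $\eps=\beta/2$. Take $T$, $z$ and $x_1,\dots,x_M$ from Lemma~\ref{lem:quadratic}. By~\eqref{eq:packcover},
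\[
 M^2\ge N_{4\Lambda_1}(C)=N_{\eps/c}(C),\qquad\text{where }c=\beta/(8\Lambda_1).
\]
It remains to show that each of the three complexities is at least $M$.

Put $\mathcal D=z+\Lambda_1TB$ and define
\[
 q(x)=\frac{\|x-z\|_T^2}{2\Lambda_1},\qquad\ell_y(x)=q(x)-\frac{\|x-y\|_T^2}{2\Lambda_1},\qquad\rho_0=\sup_{y\in\mathcal D}\ell_y .
\]
For $y\in\mathcal D$, the function $\ell_y$ is affine with slope $T^{-1}(y-z)/\Lambda_1\in B$. So $\rho_0$ is convex and $1$-Lipschitz, and $\rho_0=q$ on $\mathcal D$. For $i\ne j$ and $y=(x_i+x_j)/2\in\mathcal D$, the parallelogram law gives
\begin{equation}\label{eq:gap}
 \ell_y-\frac{\ell_{x_i}+\ell_{x_j}}2\ \equiv\ \frac{\rho_0(x_i)+\rho_0(x_j)}2-\rho_0(y)\ =\ \frac{\|x_i-x_j\|_T^2}{8\Lambda_1}\ >\ \beta .
\end{equation}
As $\rho_0\ge\ell_y$, the sets $O_i=\{x\in C:\ell_{x_i}(x)+\beta>\rho_0(x)\}$ are pairwise disjoint. Also $x_i\in O_i$. For $\sigma\subseteq\{1,\dots,M\}$, let $\rho_\sigma\in\mathcal F_1(C)$ be the maximum of $\rho_0$ and the functions $\ell_{x_i}+\beta$ with $i\in\sigma$. Then $\rho_\sigma=\rho_0$ outside $\bigcup_{i\in\sigma}O_i$, and $\rho_\sigma(x_i)=\rho_0(x_i)+\beta$ for $i\in\sigma$.

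\emph{Pieces.} Let $f$ be a maximum of fewer than $M$ affine functions. One of them is active at two points $x_i\ne x_j$. Their midpoint $y$ then satisfies $f(y)\ge(f(x_i)+f(x_j))/2$. By~\eqref{eq:gap}, $\|f-\rho_0\|_C>\beta/2=\eps$.

\emph{Samples.} An algorithm which evaluates $\rho_0$ at fewer than $M$ points misses some $O_i$. It then makes the same queries and returns the same output for $\rho_{\{i\}}$. The two functions differ by $2\eps$ at $x_i$, so the error is at least $\eps$ for one of them.

\emph{Bits.} The point $\xi_0$ lies in at most one $O_i$. So at least $2^{M-1}$ of the functions $\rho_\sigma-\rho_0(\xi_0)$ belong to $\mathcal F_1^0(C)$. They are at mutual distance at least $2\eps$, and an open $\eps$-ball contains at most one of them. Hence $\bits(\eps)\ge M$.
\end{proof}

\subsection{Proof of the Need for Data Dependence (Proposition~\ref{prop:fixed})}
\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
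(a) If $N<N_{2\eps}(C)$, some $x_*\in C$ is at distance at least $2\eps$ from all the sites. The functions $\|\cdot-x_*\|$ and $\max\{\|\cdot-x_*\|,2\eps\}$ belong to $\mathcal F_1(C)$, give the same data, and differ by $2\eps$ at $x_*$.

(b) Let $p\in B$, and let $f$ be the output for $\rho=\langle p,\cdot\rangle$. If the piece with slope $p_m$ is active at the origin, then for all $x\in B$,
\[
 \langle p_m,x\rangle-\eps<\langle p_m,x\rangle+f(0)\le f(x)<\langle p,x\rangle+\eps .
\]
Thus $\|p-p_m\|\le2\eps$. The balls of radius $2\eps$ around the slopes therefore cover $B$, and comparing volumes gives $M\ge(2\eps)^{-n}$.
\end{proof}

\end{document}
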